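# Game-based coalescence over periodic networks: fast mechanisms exist exactly when no minor is excluded

Claude

*Autonomous unpublished manuscript*

**Abstract.** In game-based coalescence a group acts as one player, so two groups gain no speed from sharing many links. This paper asks how fast a designed mechanism can gather agents on a periodic network of dimension $d\ge2$, when only adjacent groups merge and each pair does so at rate at most one. If every finite graph is a minor of the network, as is always the case for $d\ge3$, the optimal expected time to unite all but a fraction $\varepsilon\in[1/n,1/2]$ of the $n$ agents in a box is of order $\log(1/\varepsilon)$, independently of $n$. On every other such network it is of order $\log n$. On the infinite network, with rates at most $|A\cup B|^{-\beta}$ for groups $A,B$ and $\beta\ge0$, some mechanism creates an infinite group in finite time if and only if no minor is excluded and $\beta<1$. The fast mechanisms are memoryless, but they use the agents' positions and forbid many mergers. The lower bounds hold for all history-dependent mechanisms.

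## I. Introduction

Coalescence is the group behavior in which agents join together and afterwards act as a unit. It has been studied for random walks and opinions [1]–[3] and for robot teams [4]. Ma, Du and Zheng [5] asked how to design a mechanism under which rational agents coalesce. In their model two groups at a time play a bimatrix game, and any two groups may meet. They proved almost sure coalescence and named partial information as a direction for further work.

In a spatial system a group meets only its neighbors, and many meetings take place in parallel. If every link could trigger a merger at rate one, the groups would be bond percolation clusters, and a giant group would appear in bounded time. However, a group is a single player. Two groups hold one negotiation whether they share one link or a million. Can a giant group still form in bounded time?

The closest earlier work is the *empire process* of Aldous, Ong and Zhou [6], in which adjacent planar regions merge at a prescribed rate. They call the process *hegemonic* if an infinite region appears in finite time. They proved hegemony for rates at least proportional to the length of the common border, and excluded it under a drift condition. For constant rates they predicted hegemony, and Aldous lists the question as an open problem [7]. Finite-time blow-up is also known for moving clusters whose speed grows fast enough with their size [8]. These positive results use unbounded rates.

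We show that bounded rates, and even polynomially vanishing rates, can suffice, and we determine on which periodic networks of dimension $d\ge2$ they do. The contributions are as follows.

- **Infinite groups.** Suppose that the network excludes no minor and $0\le\beta<1$. We construct a memoryless mechanism with rates at most $|A\cup B|^{-\beta}$ under which every agent joins an infinite group in finite time. This is impossible for $\beta\ge1$.
- **Optimal finite-system time.** On a box of $n$ agents in such a network, with rates at most one and $1/n\le\varepsilon\le1/2$, the same construction unites $(1-\varepsilon)n$ agents in expected time $O(\log(1/\varepsilon))$. This order is optimal.
- **A converse.** If the network excludes a minor, no mechanism with rates at most one is hegemonic, and uniting half of a box takes expected time at least of order $\log n$.

Our fast mechanisms are designed: they depend on positions and give rate zero to many adjacent pairs. We do not decide whether the process with all rates equal to one is hegemonic on $\mathbb Z^3$.

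The construction combines series–parallel redundancy, in the spirit of Moore and Shannon [9], with the familiar fact that any two row-and-column crosses of a grid intersect. The converse uses a site percolation estimate. Peled [10] obtained estimates of this kind for planar graphs through circle packings. Our proof is combinatorial and uses a vertex-by-vertex comparison of the type introduced by McDiarmid [11].

Section II collects the tools. Section III gives the model and the main results. Section IV treats examples, and Section V concludes.

We write $|A|$ for cardinality and $e_1,\dots,e_d$ for the unit vectors. Two disjoint vertex sets are *adjacent* if an edge joins them. Paths are simple and may consist of one vertex. Constants $c,C>0$ may change from line to line. They depend only on the network and on $\beta$, unless stated otherwise. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Preliminaries

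### A. A brief introduction to graph minors

A finite simple graph $H$ is a *minor* of $G$ if its vertices can be represented by disjoint connected sets of $G$, called branch sets, with adjacent vertices represented by adjacent sets. Branch sets can always be taken finite. We say that $G$ *excludes a minor* if some finite graph is not a minor of $G$. Planar graphs exclude a minor.

**Lemma 1** (Mader [12], Hakimi [13]). *If $G$ excludes a minor, there is an integer $D\ge1$ such that every finite minor $H$ of $G$ has at most $D|V(H)|$ edges. Every such $H$ has an orientation with all out-degrees at most $D$.*

**Lemma 2** (Robertson and Seymour [14, Section 5]). *Let a finite graph contain $k$ distinguished vertices, called terminals, and $h\ge2k$ disjoint, connected, pairwise adjacent sets $B_1,\dots,B_h$. Suppose that for no $j$ is there a set of fewer than $k$ vertices that is disjoint from $B_j$ and meets every path from $B_j$ to the terminals. Then, for every partition of the terminals into nonempty classes, there are disjoint connected sets, one containing each class.*

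### B. Periodic networks

A *periodic network* is a connected, locally finite graph $G=(V,E)$ on which $\mathbb Z^d$, $d\ge2$, acts freely by automorphisms $v\mapsto v+z$, with finitely many orbits. Let $\Delta$ be its maximum degree. Its balls of radius $R\ge1$ have at most $CR^d$ vertices.

Fix a finite connected set $Q$ that meets every orbit and meets $Q+e_i$ for every $i$. If $Z\subset\mathbb Z^d$ is connected, so is $Q+Z$. Fix an integer $r$ such that $Q+z$ and $Q+z'$ are disjoint whenever $\|z-z'\|_\infty\ge r$.

The *box* $G_N$ is the subgraph induced on $Q+\{1,\dots,N\}^d$. It is connected and has $n\asymp N^d$ vertices, with $n\ge3$.

### C. A matching estimate

**Lemma 3.** *Let $X,X',Z$ be bounded adapted counting processes with $Z\le\min(X,X')$. Suppose that $Z$ increases by one at rate at least $\lambda(X-Z)(X'-Z)$, where $\lambda>0$. For fixed $t$, put*
$$R(s)=\big(\min\{X(t),X'(t)\}-Z(t+s)\big)_+ .$$
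*Then, for $\theta\ge1$ and $s>0$,*
$$\mathbb E\big(e^{\theta R(s)}\mid\mathcal F_t\big)\le \exp\frac{2\theta^2}{\lambda s}.$$

*Proof.* Denote the left side by $\phi(s)$. The process $R$ decreases by one at rate at least $\lambda R^2$. Since $1-e^{-\theta}\ge1/2$ and $x\log^2x$ is convex on $[1,\infty)$,
$$\phi'\le-\frac\lambda2\,\mathbb E\big(R^2e^{\theta R}\mid\mathcal F_t\big)\le-\frac{\lambda}{2\theta^2}\,\phi\log^2\phi .$$
Thus $(1/\log\phi)'\ge\lambda/(2\theta^2)$ as long as $\phi>1$. Integration gives the claim. ∎

## III. Coalescence of multiple agents

Place one agent at each vertex of a finite or countable graph, and fix $\beta\ge0$. Time is continuous. We consider adapted processes of partitions into groups that satisfy the following assumptions.

*Assumption 1:* Initially each agent is a group. Groups are connected and never split.

*Assumption 2:* For $x\ne y$, the set of times at which $x$ and $y$ share a group is $[T_{xy},\infty)$, with $T_{xy}\in(0,\infty]$. If $T_{xy}<\infty$, their groups just before $T_{xy}$ are adjacent, and the merger of these two groups is the only change at that instant.

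*Assumption 3:* Adjacent groups $A,B$ merge at rate at most $|A\cup B|^{-\beta}$. That is, for each edge $xy$, the time $T_{xy}$ has a predictable intensity with this bound, where $A,B$ are the current groups of $x,y$. For an infinite union the bound means $1$ if $\beta=0$, and $0$ otherwise.

**Definition 1.** Such a process is a *$\beta$-mechanism*. It is *memoryless* if the rate is a deterministic function of the two sets $A,B$. It is *hegemonic* if, with positive probability, an infinite group exists at a finite time. On $G_N$, let $T(\varepsilon)$ be the first time at which some group has at least $(1-\varepsilon)n$ agents. Let $T_N^*(\varepsilon)$ be the infimum of $\mathbb E\,T(\varepsilon)$ over all $0$-mechanisms.

Every $\beta$-mechanism is a $0$-mechanism. We write $A_t(x)$ for the group of $x$ at time $t$.

### A. The interaction among groups

Let each pair of adjacent groups meet at rate $|A\cup B|^{-\beta}$ and play the game of [5]. A positive $\beta$ models large groups that are slow to negotiate. In this game each player cooperates or defects, and the groups merge unless both defect.

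Suppose that the two states are at distance $\xi$, a merger yields profit $g(\xi)$, and a move of length $s$ costs $f(s)$. When $0<f<g$ on $(0,\infty)$, the mixed equilibrium found in [5] produces a merger with probability
$$1-\left(\frac{f(\xi/2)}{g(\xi)-f(\xi)+f(\xi/2)}\right)^2 .$$
For $g(\xi)=\xi$ and $f(\xi)=\xi/2$ this equals $8/9$. If the profit is withheld, mutual defection is an equilibrium. At $\xi=0$ all payoffs vanish, so the same strategies may be kept.

**Remark 1.** Any payoffs, information structure or learning rule give a $\beta$-mechanism, so the lower bounds below apply to all of them. Our constructions only declare a pair of groups *permitted*, with rate $|A\cup B|^{-\beta}$, or *forbidden*, with rate zero. If groups play the equilibrium of each single game, as in [5], a designer implements this by offering or withholding the profit. Time is then multiplied by $9/8$.

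### B. Coalescence of multiple agents: networks with no excluded minor

Two given groups need time of order at least one to merge. But if each of $w$ groups is adjacent to each of $w$ others, most of them find a partner about $w$ times faster. We arrange that the number of interchangeable partners grows geometrically from one scale to the next.

The first step reduces the network to a standard form. Consider a graph of *cells*, either $\mathbb Z^d$ or a discrete torus. A *$(u,b)$-arrangement* over it is a partition of the agents into connected sets of size at most $b$, called *atoms*, such that:

- exactly $u$ atoms are assigned to each cell;
- any two atoms assigned to neighboring cells are adjacent.

**Lemma 4.** *Let the periodic network $G$ exclude no minor, and let $u,K\ge2$ be integers. There is $b=b(G,u,K)$ with the following properties.*

1. *$G$ has a $(u,b)$-arrangement over $\mathbb Z^d$ in which every translation of the cells is induced by an automorphism of $G$.*
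2. *For all large $N$, the box $G_N$ has a $(u,b)$-arrangement over $(\mathbb Z/2K^J\mathbb Z)^d$ for some $J\ge1$.*

*Proof.* Put $U=2^du$ and $k=2dU^2$.

*Step 1: arms.* For each direction $i$ and each pair of colors $(\alpha,\alpha')\in\{1,\dots,U\}^2$, choose a line $\ell\subset\mathbb Z^d$ parallel to $e_i$. Keep parallel lines at $\ell_\infty$-distance at least $r$. Each line gives two *arms*
$$H^\pm(\rho)=Q+\{z\in\ell:\ \pm z_i\ge\rho\}.$$
Color $H^+$ with $\alpha$ and $H^-$ with $\alpha'$. Fix $\rho_0$ so large that all the lines meet $[-\rho_0,\rho_0]^d$ and the $k$ arms $H^\pm(\rho_0)$ are disjoint.

*Step 2: a clique minor that cannot be cut off.* Let $X\subset V$ with $|X|<k$. Since $d\ge2$, the complement of a cube in $\mathbb Z^d$ is connected. Hence $G-X$ has exactly one infinite component.

Suppose that $v\in Q+z$ lies in a finite component. Then both infinite connected sets $Q+z+\mathbb Ze_1$ and $Q+z+\mathbb Ze_2$ meet $X$. At most $k|Q|$ translates of $Q$ meet $X$, so there are at most $(k|Q|)^2$ possible values of $z$. Thus finite components have at most $k^2|Q|^3$ vertices.

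Take finite branch sets $B_1,\dots,B_h$ of a complete minor with $h=k^2|Q|^3+2k$. More than $h-k$ of them avoid $X$, and these are pairwise adjacent. Therefore every $B_j$ that avoids $X$ lies in the infinite component of $G-X$.

*Step 3: a junction.* For $\rho\ge\rho_0$, take the subgraph induced on the union of $Q+[-\rho,\rho]^d$ and the arms $H^\pm(\rho)$. Contract each of these arms to a terminal, and call the resulting finite graph $\Gamma_\rho$. For large $\rho$ it contains all the $B_j$. We claim that Lemma 2 applies for some large $\rho$.

Otherwise, for every large $\rho$, a set $X_\rho$ of fewer than $k$ vertices of $\Gamma_\rho$ avoids some $B_j$ and separates it from the terminals. It also avoids the image of one of the $k$ arms $H^\pm(\rho_0)$, say $H$. Pass to a subsequence on which $j$ and $H$ are constant and each vertex of $G$ is eventually always in, or always outside, $X_\rho$.

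The limiting set $X$ has fewer than $k$ vertices and avoids $B_j$ and $H$. By Step 2, a finite path in $G-X$ joins $B_j$ to $H$. For large $\rho$ in the subsequence, this path lies in $\Gamma_\rho$ and avoids $X_\rho$. Continuing along $H$ reaches a terminal, a contradiction.

Apply Lemma 2 to the color classes. We obtain disjoint connected sets of $G$, one for each color $\alpha$, consisting of a finite set and all arms $H^\pm(\rho)$ of color $\alpha$. Cut the underlying half-lines at coordinate $\pm\rho_1$, with $\rho_1\ge\rho$ so large that the sets stay connected. Call the resulting sets $S_1,\dots,S_U\subset Q+[-\rho_1,\rho_1]^d$.

*Step 4: a grid of junctions.* Put $M=2\rho_1+r$. Let $I\subset\mathbb Z$ have gaps at least $M$, and place the sets $S_\alpha+z$ at all $z\in I^d$. They are disjoint.

Let $z$ and $z'=z+se_i$ be consecutive grid points, and let $\ell$ be the line chosen for $(i,\alpha,\alpha')$. The connected tube
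$$Q+z+\{y\in\ell:\ \rho_1\le y_i\le s-\rho_1\}$$
meets $S_\alpha+z$ and $S_{\alpha'}+z'$. It lies in one uncut arm at $z$ and in one at $z'$. Hence it avoids the other sets and tubes at these two points. By the choice of $M$, it avoids all remaining sets and tubes too.

Extend $S_\alpha+z$ along a shortest connecting path in the tube until it is adjacent to $S_{\alpha'}+z'$. After doing this for every tube, all sets at consecutive grid points are adjacent.

For assertion 1, take $I=M\mathbb Z$ and keep $u$ colors. Let each unused vertex point to a neighbor closer to the retained sets, and add it to the set where this chain ends. All choices can be made $M\mathbb Z^d$-invariant. The resulting atoms have bounded size.

For assertion 2, take the largest $J$ with $N/(K^J+2)\ge M+1$, and let
$$I=\{\lfloor iN/(K^J+2)\rfloor:\ 1\le i\le K^J+1\}.$$
The gaps and margins lie between $M$ and $K(M+1)+1$, so the construction fits in $G_N$. Identify $I^d$ with $\{0,\dots,K^J\}^d$. The coordinatewise fold $x\mapsto\min(x,2K^J-x)$ maps the torus onto this grid. It preserves adjacency and is at most $2^d$-to-one. Each torus cell can therefore receive $u$ of the $U$ sets at its image. Distribute the unused vertices as before, using distances in $G_N$. ∎

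**The assembly scheme.** For an integer $\kappa\ge3$, put
$$u=d2^{d-1},\qquad K=\kappa u,\qquad m=d(2K)^{d-1},$$
so that $\kappa m=K^d$. Start from a $(u,b)$-arrangement, whose cells are of *level* $0$. A level-$(j+1)$ cell $w$ is the cube $Kw+\{0,\dots,K-1\}^d$ of level-$j$ cells. On the torus we stop at level $J$.

For $0\le a<K$ and a direction $i$, define the *plate*
$$P(w,a,i)=Kw+\{y:\ y_i=a,\quad 0\le y_l<2K\text{ for }l\ne i\}.$$
Each level-$j$ cell lies in exactly $u$ plates, counted by their indices $(w,a,i)$. Give every cell $u$ *slots*, numbered modulo $u$. Below the top level, assign one of them to each plate through the cell.

The *lane* $(w,a)$ consists of the $m$ slots assigned to the plates $P(w,a,1),\dots,P(w,a,d)$. It *feeds* slot number $a \bmod u$ of the cell $w$. Thus each slot of positive level is fed by $\kappa$ lanes. For $d=2$, a lane is a cross made of one row and one column.

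The geometric property we need is that, for $l\neq i$,
$$P(w,a,l)\cap P(w',a',i)\ne\emptyset\qquad\text{if } w'=w\text{ or }w'=w+e_i. \tag{1}$$
Indeed, both plates contain a cell with $l$-th coordinate $Kw_l+a$ and $i$-th coordinate $Kw'_i+a'$.

Plates are connected and have more than one cell. So two intersecting plates contain a pair of neighboring cells, one from each. We can therefore order the slots of a lane so that each slot after the first lies in a cell neighboring that of an earlier slot. All these choices are made in the same way in every cube.

Define *products* recursively. The product of a level-$0$ slot is the corresponding atom. A product of a level-$(j+1)$ slot is obtained by choosing a lane that feeds it and taking the union of one product from each slot of that lane. Induction using (1) gives three facts.

- A level-$j$ product is connected and consists of $m^j$ atoms.
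- Level-$j$ products of slots in neighboring cells are adjacent.
- Slots and lanes form a forest. There are $(\kappa m)^j$ atoms below a level-$j$ slot, and they can be partitioned into $\kappa^j$ products.

On the torus, the level-$(J-1)$ cells form a torus of side $2K$, in which any two plates of different directions meet. Hence any two disjoint level-$J$ products are adjacent.

**The mechanism.** Choose a starting level $j_0\ge0$, with $j_0\le J$ on the torus. For each level-$j_0$ slot, fix a partition of its atoms into $\kappa^{j_0}$ products, called *seeds*. Exactly the following pairs are permitted.

1. Two adjacent groups inside the same seed.
2. In a lane whose slots have level at least $j_0$, a group made of one product from each of the first $l$ slots, and a group that is a product of slot $l+1$, for $1\le l<m$.
3. On the torus, any two groups that each contain a level-$J$ product.

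The pairs in rule 2 are adjacent, by the ordering of the slots. Permission depends only on the two sets, so the mechanism is memoryless.

We say that a product is *delivered* to its slot when it is formed. It never interacts again with groups still below that slot. Hence the evolution below any slot or lane is an autonomous finite Markov chain, and disjoint subtrees evolve independently. This also defines the process on the infinite network, where it satisfies Assumptions 1–3.

**Lemma 5.** *Suppose that $\kappa>2m^\beta$. Put $s_0=bm^{j_0}$ and $C_0=3+2\log m$. For every $\theta\ge1$ there are increasing times $t_j$, $j\ge j_0$, with*
$$t_j\le s_0^\beta\big(\theta+\log(s_0\kappa^{j_0})\big)+C\theta^2, \tag{2}$$
*where $C$ depends only on $b,m,\kappa,\beta$, such that the following holds. For any level-$j$ slot, let the deficit $Y$ be $\kappa^j$ minus the number of products delivered by time $t_j$. Then*
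$$\log\mathbb E\,e^{\theta Y}\le C_0\,2^{-j_0}\kappa^j. \tag{3}$$

*Proof.* Let $\psi_j$ be the supremum of the left side of (3) over the level-$j$ slots. Take $t_{j_0}$ to be the first term on the right of (2).

A seed has at most $s_0$ agents. The endpoints of each edge of a spanning tree of the seed are united at rate at least $s_0^{-\beta}$. So the seed is unfinished at $t_{j_0}$ with probability at most $e^{-\theta}\kappa^{-j_0}$. Seeds are independent, and therefore $\psi_{j_0}\le1$.

Now consider a lane of level-$j$ slots. Each of its permitted pairs merges at rate at least $\lambda_j=(bm^{j+1})^{-\beta}$. Set
$$\delta_j=\frac{2m\theta^2}{\lambda_j}\Big(\frac2\kappa\Big)^j,\qquad t_{j+1}=t_j+m\delta_j .$$
Since $2m^\beta<\kappa$, these increments have sum at most $C\theta^2$. This proves (2).

Let $X_l(t)$ count the deliveries to slot $l$ by time $t$. Let $Z_l(t)$ count the unions of products from the first $l$ slots formed by then, with $Z_1=X_1$. The process $Z_{l+1}$ increases at rate at least
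$$\lambda_j(Z_l-Z_{l+1})(X_{l+1}-Z_{l+1}).$$
For $l=1,\dots,m-1$, apply Lemma 3 on the interval $[t_j+(l-1)\delta_j,\ t_j+l\delta_j]$, and call the resulting loss $R_l$. Then
$$\kappa^j-Z_m(t_{j+1})\le\max_l\big(\kappa^j-X_l(t_j)\big)+\sum_{l=1}^{m-1}R_l .$$
Given the past at the start of its interval, $e^{\theta R_l}$ has mean at most $\exp((\kappa/2)^j/m)$.

Bound the exponential of the maximum by the sum of the $m$ exponentials. A level-$(j+1)$ slot is fed by $\kappa$ independent lanes, so
$$\psi_{j+1}\le\kappa\big(\psi_j+\log m+(\kappa/2)^j\big).$$
Consequently,
$$\kappa^{-j}\psi_j\le\kappa^{-j_0}+\sum_{i\ge j_0}\big(\kappa^{-i}\log m+2^{-i}\big)\le C_02^{-j_0}.\qquad∎$$

**Remark 2.** The parameter $\theta$ and the times $t_j$ belong to the analysis only. The mechanism needs no common clock.

**Theorem 1.** *Let the periodic network $G$ exclude no minor, and let $0\le\beta<1$. There is a memoryless $\beta$-mechanism under which, almost surely, every agent belongs to an infinite group after a finite time.*

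*Proof.* Take the arrangement of Lemma 4(1) with $u=4$. Split the cells of $\mathbb Z^d$ into parallel two-dimensional planes. In each plane use the two-dimensional scheme with $j_0=0$. Here $m=16\kappa$. Since $\beta<1$, we can choose $\kappa>2m^\beta$.

Before forming each new level, shift the coordinates of the current cells by an independent uniform element of $\{0,\dots,K-1\}^2$. For fixed shifts, the evolution up to level $j$ is periodic in law, with period $K^j$ in both cell directions. The atoms below the four slots of one level-$j$ cell represent each class of atoms modulo this period exactly once.

A deficit $Y$ leaves a fraction $Y/\kappa^j$ of the atoms below a slot outside the delivered products. By (3) and Jensen's inequality, this fraction has mean at most $C_0/\theta$. The random shifts make the position of a given cell uniform modulo the period, and a cell has four atoms. So, averaging also over the shifts, a given atom fails to lie in a delivered level-$j$ product at time $t_j$ with probability at most $4C_0/\theta$.

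By (2), $t_\infty=\sup_jt_j$ is finite. The events that the atom has reached level $j$ by time $t_\infty$ decrease with $j$. On their intersection its group is infinite, and this intersection has probability at least $1-4C_0/\theta$.

Let $\theta\to\infty$. There are countably many agents, so by Fubini's theorem almost every sequence of shifts gives the required mechanism. Fix one such sequence. ∎

**Theorem 2.** *Let the periodic network $G$ exclude no minor. For every $N$ and $0<\varepsilon\le1/2$, there is a memoryless $0$-mechanism on $G_N$ with*
$$\mathbb E\,T(\varepsilon)\le C\log(1/\varepsilon).$$

*Proof.* First observe what happens if all adjacent pairs are permitted. For each edge $xy$ of a spanning tree, $T_{xy}$ is exponential with mean one. A union bound shows that all agents coalesce in expected time at most
$$1+\log n. \tag{4}$$

Now use the $d$-dimensional scheme with $\kappa=3$, on the arrangement of Lemma 4(2). Put $j_0=\lceil\log_2(b/\varepsilon)\rceil$. If $N$ is too small for that lemma, or if $J<j_0$, then $\log n\le C\log(1/\varepsilon)$ and (4) suffices. Assume therefore that $J\ge j_0$.

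Let $\sigma$ be the first time at which each of the $2^du$ top slots has received at least $(1-2^{-j_0})\kappa^J$ products. By (3), for $\theta\ge C_0$,
$$\mathbb P(\sigma>t_J)\le 2^du\,\exp\big(-(\theta-C_0)2^{-j_0}\kappa^J\big)\le2^du\,e^{C_0-\theta}.$$
By (2), $t_J\le C(j_0+\theta^2)$. Integrating the tail gives $\mathbb E\,\sigma\le Cj_0$.

At time $\sigma$, at most a fraction $2^{-j_0}$ of the atoms lie outside the delivered level-$J$ products. These atoms contain at most $b2^{-j_0}n\le\varepsilon n$ agents.

The groups containing those delivered products are pairwise adjacent, and rule 3 permits them to merge. While $k$ of them remain, their number falls at rate $\binom k2$. They become one group within a further expected time $\sum_{k\ge2}\binom k2^{-1}=2$. ∎

### C. Coalescence of multiple agents: networks with an excluded minor

If a minor is excluded, a group has few neighbors on average, at every scale. We turn this into a moment bound. For vertex weights $\omega\ge0$, let $\omega(\gamma)$ denote the total weight of the vertices of a path $\gamma$.

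**Lemma 6.** *Let $H$ be a finite graph satisfying the conclusion of Lemma 1 with constant $D$. Let $q\ge1$ and $k=\lceil4D3^q\rceil+1$. For $O\subset V(H)$, let $F(O)$ be the maximum of $\sum_\gamma\omega(\gamma)^q$ over families of disjoint paths in $O$. If $O$ contains each vertex independently with probability $1/k$, then*
$$\mathbb E\,F(O)\le\sum_v\omega(v)^q .$$

*Proof.* Fix $s>0$, and call a path *long* if its weight exceeds $s$. Let $\nu_s(X)$ be the largest number of disjoint long paths in $X$. Let $\mu_s(X,X')$ be the largest number of pairs of adjacent long paths, the first of each pair in $X$ and the second in $X'$, with all the paths disjoint.

A path of weight above $3s$ with no vertex of weight above $s$ splits into two long paths. Hence
$$\nu_{3s}(O)\le\mu_s(O,O)+|\{v\in O:\omega(v)>s\}|. \tag{5}$$

Color the vertices independently and uniformly with $k$ colors, with classes $O_1,\dots,O_k$. We claim that
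$$\mathbb E\,\mu_s(O,O)\le\mathbb E\,\mu_s(O_1,O_2). \tag{6}$$
Change the joint law of the two sets one vertex at a time. With the other vertices fixed, let $\mu_{00},\mu_{10},\mu_{01},\mu_{11}$ be the values for the four possible memberships of the vertex. A family uses the vertex at most once, so
$$\mu_{11}=\max(\mu_{10},\mu_{01})\le\mu_{10}+\mu_{01}-\mu_{00}.$$
Thus $\frac1k\mu_{11}+(1-\frac1k)\mu_{00}\le\frac1k(\mu_{10}+\mu_{01})+(1-\frac2k)\mu_{00}$, which proves (6).

The adjacency graph of the monochromatic components is a minor of $H$. Orient it with out-degrees at most $D$. Summing over components $S$ and unordered adjacent pairs $\{S,S'\}$ gives
$$\sum_{i<i'}\mu_s(O_i,O_{i'})\le\sum_{\{S,S'\}}\min\{\nu_s(S),\nu_s(S')\}\le D\sum_S\nu_s(S)=D\sum_i\nu_s(O_i).$$
Put $\phi(s)=\mathbb E\,\nu_s(O)$. Taking expectations and using (5) and (6),
$$\phi(3s)\le\frac{2D}{k-1}\,\phi(s)+\frac1k\,|\{v:\omega(v)>s\}| .$$
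The integral $\mathcal I=\int_0^\infty qs^{q-1}\phi(s)\,ds$ is finite. The last inequality yields
$$3^{-q}\mathcal I\le\tfrac12\,3^{-q}\mathcal I+\frac1k\sum_v\omega(v)^q,$$
so $\mathcal I\le\sum_v\omega(v)^q$. Finally, $F(O)\le\int_0^\infty qs^{q-1}\nu_s(O)\,ds$. ∎

For a connected set $A$, define its weighted diameter by
$$L(A)=\sup_{x,y\in A}\ \inf\{\omega(\gamma):\gamma\text{ is a path in }A\text{ from }x\text{ to }y\}.$$

**Theorem 3.** *Let a finite or countable graph exclude a minor, with $D$ as in Lemma 1. Let $q\ge1$ and $\sum_v\omega(v)^q<\infty$. Every $0$-mechanism satisfies*
$$\mathbb E\sum_{A\text{ a group at time }t}L(A)^q\le 3^qe^{Ct}\sum_v\omega(v)^q, \tag{7}$$
*where $C$ depends only on $D$ and $q$.*

*Proof.* Take $k$ from Lemma 6. First suppose that $t\le\delta:=1/(Dk)$.

Fix a finite set $W$ of agents, all initially called *leaders*. We maintain exactly one leader in each group that meets $W$. The adjacency graph of these groups is a finite minor. At each time, orient it by a fixed rule with out-degrees at most $D$. When two of these groups merge, the leader of the tail of the corresponding arc *retires*. Each leader retires at rate at most $D$, and no two retire together.

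Let $O_s$ be the set of agents retired by time $s$. Let $F$ be the increasing function of Lemma 6 on the subgraph induced by $W$. Define
$$\Phi(s,O)=\mathbb E\,F(O\cup O'),$$
where $O'$ contains each vertex of $W$ independently with probability $1-e^{-D(t-s)}$. Then
$$\partial_s\Phi(s,O)+D\sum_{v\in W\setminus O}\big[\Phi(s,O\cup\{v\})-\Phi(s,O)\big]=0.$$
Every bracket is nonnegative, so $\Phi(s,O_s)$ is a supermartingale. Since $1-e^{-Dt}\le1/k$, Lemma 6 gives $\mathbb E\,F(O_t)\le\sum_v\omega(v)^q$.

For each group $A$ at time $t$ that meets $W$, take a heaviest path $\gamma_A$ in $A\cap W$. It consists of at most one leader and at most two paths in $O_t$. Therefore
$$\mathbb E\sum_A\omega(\gamma_A)^q\le3^{q-1}\Big(\mathbb E\,F(O_t)+\sum_v\omega(v)^q\Big)\le3^q\sum_v\omega(v)^q .$$
Let $W$ increase to the whole vertex set. By monotone convergence,
$$\mathbb E\sum_AL(A)^q\le3^q\sum_v\omega(v)^q\qquad(t\le\delta). \tag{8}$$

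To iterate, condition on the past at a given time. Contract each group $B$ to one vertex of weight $L(B)$. The contracted graph has the same constant $D$, and the future evolution is a $0$-mechanism on it. A path of contracted groups lifts to a path through those groups, so the new weighted diameters dominate the original ones. Applying (8) successively on $\lceil t/\delta\rceil$ intervals proves (7). ∎

**Corollary 1.** *Let the periodic network $G$ exclude a minor. Every $0$-mechanism on $G$ or on $G_N$ satisfies $\mathbb E|A_t(x)|\le Ce^{Ct}$. On $G_N$ it also satisfies*
$$\mathbb P\big(T(1/2)\le t\big)\le Ce^{Ct}/N .$$

*Proof.* Let $\omega$ be the indicator of the ball of radius $R$ about $x$, and take $q=2d+1$. If $A_t(x)$ reaches distance $R$, then $L(A_t(x))\ge R$. By (7), this has probability at most $Ce^{Ct}R^{-d-1}$. Multiply by the volume of the ball of radius $2R$ and sum over $R=1,2,4,\dots$ to obtain the first bound.

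A group with at least $n/2$ agents has $L(A)\ge cN$ for $\omega\equiv1$. The second bound follows from (7) with $q=d+1$. ∎

### D. Coalescence of multiple agents: the dichotomy

**Theorem 4.** *Let $G$ be a periodic network of dimension $d\ge2$.*

1. *For $\beta\ge0$, a hegemonic $\beta$-mechanism on $G$ exists if and only if $G$ excludes no minor and $\beta<1$.*
2. *Uniformly in $N$ and $1/n\le\varepsilon\le1/2$,*
$$T_N^*(\varepsilon)\asymp\begin{cases}\log(1/\varepsilon),&\text{if }G\text{ excludes no minor},\\ \log n,&\text{if }G\text{ excludes a minor}.\end{cases}$$

*Memoryless mechanisms suffice for the existence assertion and for both upper bounds.*

*Proof.* For assertion 1, Theorem 1 and Corollary 1 leave only the case $\beta\ge1$. We use the drift argument of [6, Proposition 1], with size in place of perimeter.

A finite group $A$ has at most $\Delta|A|$ neighbors. It cannot merge with an infinite one, and a finite neighbor $B$ contributes at most $|B|/|A\cup B|\le1$ to the drift of $|A|$. Let $\sigma_k$ be the time of the $k$-th merger of the group of $x$. Gronwall's inequality gives
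$$\mathbb E|A_{t\wedge\sigma_k}(x)|\le e^{\Delta t}.$$
Hence $\mathbb P(\sigma_k\le t)\le e^{\Delta t}/k$, and all groups stay finite.

For assertion 2, the upper bounds are Theorem 2 and (4). For the lower bounds, let $k$ be the current number of one-agent groups, and put $h(k)=\sum_{i=1}^k1/i$. The number $k$ changes at rate at most $\Delta k$ and falls by at most two. Each change lowers $h(k)$ by at most $3/k$. At time $T(\varepsilon)$ we have $k\le\varepsilon n$. Optional stopping and $n\ge1/\varepsilon$ give
$$3\Delta\,\mathbb E\,T(\varepsilon)\ge h(n)-h(\lfloor\varepsilon n\rfloor)\ge\log\frac{n+1}{\varepsilon n+1}\ge\frac12\log\frac1\varepsilon . \tag{9}$$

If $G$ excludes a minor, Corollary 1 gives $\mathbb E\,T(\varepsilon)\ge\mathbb E\,T(1/2)\ge c\log n$ for large $N$. Inequality (9) covers the remaining $N$. ∎

## IV. Examples

*Planar lattices.* The square, triangular and hexagonal lattices exclude a minor. Uniting half of a box takes optimal expected time of order $\log n$, and no bounded-rate mechanism is hegemonic. In particular, the constant-rate empire process started from squares or hexagons is not hegemonic, contrary to the prediction in [6]. The contour calculation there assumes that successive regions along a contour are distinct and touch only consecutively, a simplification its authors point out.

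*The eight-neighbor grid.* Add both diagonals to every face of $\mathbb Z^2$. The lines $x-y=2i$ and $x+y=2j+1$ are then connected and pairwise disjoint. Every line of the first family is adjacent to every line of the second. So all complete bipartite graphs, and hence all finite graphs, are minors. Adding the diagonal links lowers $T_N^*(1/2)$ from order $\log n$ to order one.

*Dimension at least three.* Let $G$ be any periodic network with $d\ge3$, and set all coordinates after the third to zero. For $1\le i,j\le h$, the connected sets
$$Q+\{(x,ri,0):0\le x\le rh\},\qquad Q+\{(rj,y,r):0\le y\le rh\}$$
are pairwise disjoint. The connectors $Q+\{(rj,ri,z):0\le z\le r\}$ are also pairwise disjoint. Each connector meets only the $i$-th set of the first family and the $j$-th set of the second. Thus $G$ excludes no minor, $T_N^*(1/2)$ is bounded, and hegemonic mechanisms exist exactly for $\beta<1$.

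## V. Conclusion

We determined the optimal order of the time needed to gather a prescribed majority on every periodic network of dimension at least two, when adjacent groups merge at bounded rates. If no minor is excluded, a memoryless mechanism supplies ever more interchangeable partners and makes this time independent of the population size. On the infinite network the same mechanism creates infinite groups with rates $|A\cup B|^{-\beta}$ for every $\beta<1$, and this exponent is sharp. An excluded minor rules out both effects for every mechanism. Whether the constant-rate process is hegemonic on $\mathbb Z^3$ is not settled here.
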